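# On self-excitation and accuracy limits of sparse directional forgetting with polynomial dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case ultimate error of the sparsity-promoting directional forgetting controller of Ogri et al. in a setting where subspace excitation is imposed on the desired trajectory rather than on the closed-loop state. The dictionary consists of all monomials of degree at most $d$, and the gain matrices are diagonal. After an initial exciting interval, the desired trajectory holds one state at zero, and the others follow a periodic signal from an open and dense set. The modeled drift of the held state is assumed to be nonconstant on the hyperplane where that state vanishes. For sparsity weight $\lambda$ and approximation error bound $\bar\epsilon$, the worst-case ultimate error is shown to have exact order $\min\{1,\lambda+\bar\epsilon/\lambda^d\}$. The known bound of order $\lambda+\bar\epsilon$ therefore does not extend to this setting, and the best tuning gives order $\bar\epsilon^{1/(d+1)}$. No deterministic controller that must also recover from a small plant change achieves a better order. The proof shows that, when $\lambda$ and $\bar\epsilon/\lambda^d$ are small, the bias of the $\ell_1$ penalty makes the closed loop persistently exciting at level $\lambda^{2d}$.

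## I. Introduction

Memory regressor extension lets an adaptive controller reuse data collected while the plant was well excited, so that finite excitation (FE) can replace persistent excitation (PE). Stored data become stale when the plant changes. Directional forgetting [2], [3] addresses this problem by discounting the memory only along the incoming regressor, and suitable versions keep the information matrix bounded and positive definite without PE [4].

Ogri et al. [1] combine variable-rate directional forgetting with an $\ell_1$ penalty of weight $\lambda$. Their controller, called SP-VDF, allows a function approximation error of size $\bar\epsilon$. They assume that, after an FE interval, the regressor remains in a fixed subspace and is PE there. Their Theorem 4, together with the residual estimate in the proof of their Theorem 3, bounds the ultimate tracking and parameter errors by $C(\lambda+\bar\epsilon)$, where $C$ depends on the excitation constants. Manchola et al. [5] use the same condition for exactly parameterized Euler–Lagrange systems. After a parameter jump, they obtain convergence to a ball whose radius depends on the size of the jump.

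The subspace condition concerns the closed-loop state, whereas a designer selects only the desired trajectory. For full PE, classical results derive convergence and robustness from conditions on the reference [6], [7]. A subspace condition is more fragile, because an arbitrarily small tracking error can move the regressor out of the subspace. Under insufficient excitation, small perturbations are known to cause drift and bursts [8], and Tsakalis [9] derives worst-case performance limits from this mechanism. Adaptive loops can also generate their own oscillations [10], for instance through leakage [11]. These results do not give the excitation level produced by an $\ell_1$ penalty or the resulting order of the ultimate error.

This paper determines both for monomial dictionaries and generic periodic references in a coordinate hyperplane. Under Assumptions 1–4 below, three results are established.

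1. When $\lambda$ and $\bar\epsilon/\lambda^d$ are small, the penalty excites every parameter direction, including those the reference never excites (Theorem 1).
2. This weak excitation overwrites the accurate initial memory. The worst-case ultimate error has exact order $\min\{1,\lambda+\bar\epsilon/\lambda^d\}$, so for $\lambda=\bar\epsilon$ it does not tend to zero with $\bar\epsilon$ (Theorem 2).
3. The tuning $\lambda=\bar\epsilon^{1/(d+1)}$ is order-optimal among deterministic controllers that must recover from one small plant change, although SP-VDF adds no probing signal (Theorem 3).

The main difficulty is that the response to the penalty solves a nonsmooth time-varying system, and one must exclude every polynomial relation between this response and the reference. We do so for references with densely distributed cusps in a derivative. A compactness argument extends the conclusion to an open and dense set.

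## II. Problem Formulation

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R,\quad n\ge2, \tag{1}$$
on a compact ball $\mathbb X$, where $g$ is known and locally Lipschitz, with a locally Lipschitz right inverse $g^+$. Let $\Phi(x)$ list all monomials of degree at most $d\ge1$, including the constant, and let $Y=I_n\otimes\Phi^\top\in\mathbb R^{n\times p}$.

**Assumption 1.** The drift is $f=Y\theta+\epsilon$, where $\epsilon$ is locally Lipschitz and $\sup_{\mathbb X}\|\epsilon\|\le\bar\epsilon\le\bar\epsilon_0$.

Fix a nonconstant monomial $\Phi_*(x')$ of the dictionary, and let $\theta_*$ be its coefficient in the last row of $Y\theta$. For a known radius $r_\theta$, define
$$\Theta_\nu=\{\vartheta\in\mathbb R^p:\ \|\vartheta\|\le r_\theta-\nu,\ |\vartheta_*|\ge\nu\}.$$

**Assumption 2.** There exists $\nu>0$ such that $\theta\in\Theta_{2\nu}$.

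Suitable $\Phi_*$ and $\nu$ exist whenever $\|\theta\|<r_\theta$ and the modeled drift of $x_n$ is nonconstant on $\{x_n=0\}$.

**Assumption 3.** The desired trajectory $x_d$ is $C^1$, and $\mathbb X$ contains the ball of radius $r_e>0$ about each $x_d(t)$. For $t\ge t_1$, $x_d(t)=(a(t),0)$, where $a$ is $T$-periodic. The filter window $\Delta>0$ is not an integer multiple of $T$.

With $e=x-x_d$ and an estimate $\hat\theta$, the input is
$$u=g^+(x)\big(\dot x_d-Y(x)\hat\theta-Ke\big). \tag{2}$$
Let $z=(e,\theta-\hat\theta)$. For fixed $\theta$, desired trajectory, and initial condition, the objective is to determine
$$B(\lambda,\bar\epsilon)=\sup\ \limsup_{t\to\infty}\|z(t)\|.$$
The supremum is over all $\epsilon$ allowed by Assumption 1 and all closed-loop solutions under the following update law.

## III. The SP-VDF Update Law: A Brief Review

The filtered signals of [1] are
$$Y_f(t)=\int_{t-\Delta}^tY(x)\,d\tau,\qquad u_f(t)=x(t)-x(t-\Delta)-\int_{t-\Delta}^tg(x)u\,d\tau,$$
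and both are zero for $t<t_0+\Delta$. Write $S=Y_f^\top Y_f$. Starting from zero, the memory evolves by
$$\dot{\mathcal Y}=S-\beta\frac{\mathcal YS\mathcal Y}{\operatorname{tr}(S\mathcal Y)},\qquad
\dot{\mathcal U}=Y_f^\top u_f-\beta\frac{\mathcal YS\,\mathcal U}{\operatorname{tr}(S\mathcal Y)}, \tag{3}$$
with the forgetting terms omitted on $[t_0,t_1]$. The rate $\beta\in[0,\beta_{\max}]$ is a continuous function of $(\lambda_{\min}(\mathcal Y),\lambda_{\max}(\mathcal Y))$ with finitely many affine pieces. It equals $\beta_{\max}>0$ when $\lambda_{\max}(\mathcal Y)\ge\bar y_2$. No other property of the rate is used.

The estimate satisfies
$$\dot{\hat\theta}=\operatorname{Proj}(\psi)-k_\theta\lambda\Gamma\sigma,\qquad
\psi=\Gamma Y^\top e+k_\theta\Gamma(\mathcal U-\mathcal Y\hat\theta), \tag{4}$$
where $k_\theta,\lambda>0$, $\sigma_i=\operatorname{sgn}\hat\theta_i$ if $\hat\theta_i\ne0$, and $\sigma_i\in[-1,1]$ otherwise. The smooth projection of [12, Appendix E] equals $\psi$ when $\|\hat\theta\|<r_\theta$ and does not point outward on a sphere of radius $r_\theta'>r_\theta$. By [12, Lemma E.1], it satisfies
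$$(\vartheta-\hat\theta)^\top\Gamma^{-1}\big(\operatorname{Proj}(\psi)-\psi\big)\ge0\qquad\text{for }\|\vartheta\|\le r_\theta,\ \|\hat\theta\|\le r_\theta'. \tag{5}$$

**Assumption 4.** The matrices $K$ and $\Gamma$ are diagonal and positive definite, $\|e(t_0)\|<r_e$, $\|\hat\theta(t_0)\|\le r'_\theta$, and
$$\lambda_{\min}(K)\,r_e>(r_\theta+r_\theta')\max_{\mathbb X}\|Y\|+\bar\epsilon_0 .$$
There is $\gamma>0$ such that $\mathcal Y(t_1)\succeq\gamma I$ for every $\lambda$, every admissible $\epsilon$, and every solution.

As in [1, Lemmas 3 and 4], $\|\hat\theta\|\le r_\theta'$ and $\|e\|\le r_e$ at all times, because the dynamics point inward on both spheres. This argument does not use excitation.

**Remark 1.** The FE requirement can be met by design. Suppose that, before $t_1$, the reference rests for longer than $\Delta$ at each point of a finite set on which no nonzero polynomial of degree at most $d$ vanishes identically. Its regressor is then FE. The closed-loop regressor is also FE, uniformly, if $r_e$ is small and $K$ is correspondingly large.

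Assumptions 1–4 are in force below. The positive constants $c,C$ may change from line to line. They depend on the fixed data above and on $a$, but not on $\lambda$, $\bar\epsilon$, or the solution.

## IV. Self-Excitation by the Sparsity Penalty

In this section, the pair $(\theta,\epsilon)$ may change once after $t_1$, subject to $\|\theta\|\le r_\theta$ and $\sup_{\mathbb X}\|\epsilon\|\le\bar\epsilon_0$.

### A. Bounds on the Memory

The first lemma extends the eigenvalue calculation in [1, Theorem 2] to the smallest eigenvalue. A discrete-time analogue is [4, Theorem 3].

**Lemma 1.** *For all $t\ge t_1$, $cI\preceq\mathcal Y(t)\preceq CI$, and $\mathcal Y(t)$ has the form $I_n\otimes R(t)$.*

*Proof.* The constant monomial and compactness of $\mathbb X$ give $n\Delta^2\le\operatorname{tr}S\le\bar s$ for some constant $\bar s$. An extreme eigenvalue $y$ of $\mathcal Y$ is locally Lipschitz. Wherever it is differentiable, a corresponding unit eigenvector $v$ gives
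$$\dot y=v^\top\dot{\mathcal Y}v=v^\top Sv\,\big(1-\beta y^2/\operatorname{tr}(S\mathcal Y)\big).$$
For the smallest eigenvalue, $\operatorname{tr}(S\mathcal Y)\ge yn\Delta^2$, so $\dot y\ge0$ when $0<y\le n\Delta^2/\beta_{\max}$. For the largest, $\operatorname{tr}(S\mathcal Y)\le y\bar s$, so $\dot y\le0$ when $y\ge\max\{\bar y_2,\bar s/\beta_{\max}\}$. The bounds follow from $\gamma I\preceq\mathcal Y(t_1)\preceq\bar s(t_1-t_0)I$. Since $S$ has the stated Kronecker form, the locally Lipschitz equation (3) preserves that form. ∎

The equation for $\mathcal U$ is thus linear with bounded coefficients, so the local solutions constructed in [1] extend to all times.

We compare the memory with a constant vector $\vartheta$, which need not equal $\theta$. Define
$$P=\mathcal Y^{-1},\qquad \xi=P\mathcal U-\vartheta,\qquad b=P\mathcal U-\hat\theta,\qquad \epsilon_\vartheta=f(x)-Y(x)\vartheta,$$
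and $\epsilon_f(t)=\int_{t-\Delta}^t\epsilon_\vartheta\,d\tau$. Thus $\hat\theta=\vartheta+\xi-b$. Differentiation gives
$$\dot P=-PSP+\frac{\beta S}{\operatorname{tr}(S\mathcal Y)},\qquad \dot\xi=PY_f^\top(\epsilon_f-Y_f\xi), \tag{6}$$
$$\dot e=-Ke+Yb+\epsilon_\vartheta-Y\xi,\qquad \dot b=-\operatorname{Proj}(\psi)+k_\theta\lambda\Gamma\sigma+\dot\xi, \tag{7}$$
where $\psi=\Gamma(Y^\top e+k_\theta\mathcal Yb)$. Since $\dot{\mathcal Y}\preceq S$, the function $V=\xi^\top\mathcal Y\xi$ satisfies
$$\dot V\le-\tfrac12\|Y_f\xi\|^2+2\|\epsilon_f\|^2. \tag{8}$$

The next estimate is a form of the standard PE argument [13, Section 2.5].

**Lemma 2.** *On $[t,t+1]$, let $\|Z\|\le C$ and $\int_t^{t+1}Z^\top Z\,d\tau\succeq\alpha I$ with $\alpha>0$. Suppose that $h\ge0$ and that $\eta,W$ are absolutely continuous, with*
$$c\|\eta\|^2\le W\le C\|\eta\|^2,\quad \|\dot\eta\|\le C(\|Z\eta\|+h),\quad \dot W\le-c\|Z\eta\|^2+Ch^2 .$$
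*Then $W(t+1)\le(1-c'\alpha)W(t)+C'\int_t^{t+1}h^2d\tau$, where $c',C'>0$ depend only on $c,C$, and $c'\alpha<1$.*

*Proof.* For $\tau\in[t,t+1]$,
$$\|Z(\tau)\eta(t)\|\le\|Z(\tau)\eta(\tau)\|+C\int_t^{t+1}(\|Z\eta\|+h).$$
Squaring and integrating yields $\alpha\|\eta(t)\|^2\le C\int_t^{t+1}(\|Z\eta\|^2+h^2)$. Substitute this into the integral of the inequality for $\dot W$. Since $\alpha\le\sup\|Z\|^2$, the constant $c'$ can be reduced so that $c'\alpha<1$. ∎

### B. A Dense Class of Desired Trajectories

Fix an integer $m\ge1$. For a function $\varphi$ of class $C^m$ near $t$, define
$$J_t\varphi=\lim_{h\downarrow0}h^{-1/2}\big(\varphi^{(m)}(t+h)-\varphi^{(m)}(t)\big)$$
when the limit exists. It is zero if $\varphi$ is $C^{m+1}$. For smooth $F$, the difference $(F\circ\varphi)^{(m)}-DF(\varphi)\varphi^{(m)}$ is $C^1$. Hence, whenever $J_t\varphi$ exists,
$$J_t(F\circ\varphi)=DF(\varphi(t))\,J_t\varphi . \tag{9}$$

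**Definition 1.** A $T$-periodic $a\in C^m(\mathbb R;\mathbb R^{n-1})$ is *$m$-rough* if there are dense sets $E_1,\dots,E_{n-1}\subset\mathbb R$ such that, for $t\in E_i$, $J_ta$ is a nonzero multiple of the unit vector $\mathbf e_i$ and $J_{t-\Delta}a=0$. We write $E=\bigcup_iE_i$.

Split the parameter coordinates into block $0$, for monomials that do not contain $x_n$, and block $1$, for the others. Then $Y=[Y_0\ \ Y_1]$ and $Y_1(a,0)=0$. Let $Q(t)=\int_{t-\Delta}^tY_0(a)\,d\tau$.

**Lemma 3.** *The $m$-rough functions are dense among $T$-periodic $C^m$ functions. Each $m$-rough $a$ has the following properties.*

*(i) Let $G(t,x')$ be a polynomial in $x'$ with $C^{m+1}$ coefficients on an open interval $I$. If $J_t[G(\cdot,a(\cdot))]=0$ for all $t\in E\cap I$, then $G(t,\cdot)$ is constant for every $t\in I$.*

*(ii) For $a$, and for every periodic reference sufficiently close to $a$ in the uniform norm,*
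$$\int_t^{t+1}Q^\top Q\,d\tau\succeq cI\qquad\text{for all }t. \tag{10}$$

*Proof.* Choose a $T$-periodic $C^m$ function $\varphi$, smooth outside $T\mathbb Z$, with $\varphi^{(m)}(t)=|t|^{1/2}$ near zero. Choose times $\tau_j$ and labels $i(j)\in\{1,\dots,n-1\}$ so that the times carrying each label are dense modulo $T$. They can be selected successively so that $\tau_j-\tau_l\notin\{0,\pm\Delta\}+T\mathbb Z$ for $j\ne l$. For smooth periodic $a_0$ and $\kappa>0$, set
$$a=a_0+\kappa\sum_{j\ge1}2^{-j}\varphi(\cdot-\tau_j)\,\mathbf e_{i(j)} .$$
Since $\varphi^{(m)}$ is Hölder continuous with exponent $1/2$, dominated convergence allows $J_t$ to be applied termwise. Thus $J_ta=\kappa2^{-j}\mathbf e_{i(j)}$ on $\tau_j+T\mathbb Z$, and $J_ta=0$ at all other times. As $\Delta\notin T\mathbb Z$, the function $a$ is $m$-rough. Letting $\kappa\to0$ proves density.

For (i), use induction on the degree of $G$, the case of degree zero being trivial. By (9), $\partial_{x_i}G(t,a(t))=0$ on $E_i\cap I$, and by continuity on all of $I$. The induction hypothesis makes $\partial_{x_i}G(t,\cdot)$ constant, so it is zero.

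For (ii), a singular integral in (10) would give a nonzero polynomial $\pi(x')$ with $\int_{\tau-\Delta}^\tau\pi(a)=0$ for all $\tau$ in an interval. Differentiation gives $\pi(a(\tau))=\pi(a(\tau-\Delta))$, and $J_\tau$ annihilates the right side for $\tau\in E$. By (i), $\pi$ is constant, so the vanishing integral makes it zero. This is a contradiction. Periodicity and continuity give uniformity in $t$ and in nearby references. ∎

Inequality (10) says that the reference regressor $[Q\ \ 0]$ satisfies the subspace PE condition of [1, Assumption 7].

### C. Excitation of the Closed Loop

For $\vartheta\in\Theta_\nu$, $t_1+\Delta\le s<s'<\infty$, and $\rho>0$, consider the condition
$$\|\xi\|\le\rho\ \text{ on }[s,s'],\qquad \|\epsilon_\vartheta\|\le\rho\lambda\ \text{ a.e. on }[s-\Delta,s']. \tag{11}$$

**Lemma 4.** *Suppose (10) holds. There are $\mu,\rho_1\in(0,1]$ such that, if $\lambda\le1$ and (11) holds with $\rho\le\rho_1$, then on $[s,s']$*
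$$\|e\|+\|b\|\le C\omega,\qquad \|\xi_0\|+\|\dot\xi\|+\|\epsilon_\vartheta-Y\xi\|\le C\rho\,\omega\quad\text{a.e.}, \tag{12}$$
*where $\omega(t)=\lambda+\exp(-\mu(t-s))$. The constants are independent of $\rho,\vartheta,s,s'$ and depend on $a$ only through (10).*

*Proof.* Define $\bar e(t)=\max_{[t-\Delta,t]}\|e\|$, $h_0=\rho(\lambda+\bar e)$, and
$$N_1=\max_{[s,s']}\frac{\|\xi_0\|}{\omega},\qquad N_2=1+\max_{[s,s']}\frac{\|e\|+\|b\|}{\omega}.$$
We have $\omega(t-\tau)\le\exp(\mu\tau)\omega(t)$ for $\tau\ge0$, and $\bar e\le r_e$ on $[s,s+\Delta]$. Therefore $h_0\le C\rho N_2\omega$.

Since $Y_f=[Q\ \ 0]+O(\bar e)$, equation (6) gives
$$\dot\xi_0=-P_{00}Q^\top Q\xi_0+O(h_0),\qquad \frac{d}{dt}P_{00}^{-1}\preceq Q^\top Q+C\bar eI. \tag{13}$$
Let $V_0=\xi_0^\top P_{00}^{-1}\xi_0$. Using $\bar e\|\xi_0\|\le h_0$, we obtain
$$\dot V_0\le-\|Q\xi_0\|^2+C\|\xi_0\|h_0 .$$
Apply Lemma 2 on consecutive unit intervals, with $Z=Q$ and $h^2=h_0^2+\|\xi_0\|h_0$. Use $\dot V_0\le Ch^2$ on the remaining fraction of an interval. If $\mu$ is small relative to the resulting contraction rate, summing the geometric series and using $V_0(s)\le C\rho^2$ yields
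$$V_0\le C(\rho^2N_2^2+\rho N_1N_2)\,\omega^2 .$$
Hence $N_1\le C\rho N_2$. Since $\|Y_1(x)\|\le C\|e\|$, it follows that
$$\|\xi_0\|+\|\dot\xi\|+\|\epsilon_\vartheta-Y\xi\|\le C(\|\xi_0\|+h_0)\le C\rho N_2\omega. \tag{14}$$

Now let $W=\frac12\|e\|^2+\frac12b^\top\Gamma^{-1}b$. For $\rho\le\nu$, we have $\|P\mathcal U\|\le r_\theta$, so (5) applies with $P\mathcal U$ in place of $\vartheta$. The terms $e^\top Yb$ cancel along (7). Lemma 1, (14), and Young's inequality give
$$\dot W\le-cW+C(1+\rho N_2)^2\omega^2 .$$
Also $W(s)\le C$. Taking $2\mu<c$ and integrating yields $N_2\le C(1+\rho N_2)$. Thus $N_2\le C$ for small $\rho_1$, and (12) follows. ∎

The next lemma is the central step.

**Lemma 5.** *Let $a^\circ$ be $m$-rough. There is $\rho>0$ such that, whenever $\|a-a^\circ\|_\infty<\rho$, $\lambda\le\rho$, and (11) holds,*
$$\int_t^{t+1}S\,d\tau\succeq\rho\lambda^{2d}I\qquad\text{for }s+\lambda^{-1}\le t\le s'-1. \tag{15}$$

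*Proof.* Suppose the statement fails along a sequence $\rho_j\to0$, with corresponding references, vectors $\vartheta^{(j)}$, weights $\lambda_j$, and solutions. Shift time so that (15) fails at $t=0$. Along a subsequence, the shifted references converge uniformly to a translate of $a^\circ$. Denote this $m$-rough limit by $a$.

*Step 1: The limiting system.* On $[-1/(2\lambda_j),1]$ we have $\omega\le2\lambda_j$ for large $j$. By Lemma 4, $e/\lambda_j$ and $b/\lambda_j$ are bounded there, whereas $\xi_0$, $\dot\xi$, and $\epsilon_\vartheta-Y\xi$ are uniformly $o(\lambda_j)$. The projection is inactive, because $\|\hat\theta-\vartheta^{(j)}\|\to0$.

By (3) and (7), the functions $e/\lambda_j$, $b/\lambda_j$, and $\mathcal Y$ are equi-Lipschitz. A subsequence therefore converges locally uniformly on $(-\infty,1]$.

The limit of $\mathcal Y$ solves (3) with $S=\operatorname{diag}(Q^\top Q,0)$. By (6), each column $\eta$ of the limiting block $P_{01}$ satisfies $\dot\eta=-P_{00}Q^\top Q\eta$. Lemma 2, with $h=0$ and the matrix inequality in (13) for $\bar e=0$, shows that $\eta^\top P_{00}^{-1}\eta$ contracts by a fixed factor on every unit interval. It is bounded on $(-\infty,1]$, so $\eta=0$. The limiting memory is thus block diagonal with respect to blocks $0$ and $1$, and it retains its Kronecker form.

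Let $w$ be the limit of $e_n/\lambda_j$. Let $v$ be the limit of the entries of $b/\lambda_j$ in block $0$ of the last row. Let $A$ be the corresponding diagonal block of the limiting memory, and let $\Phi^0(x')$ list the corresponding monomials. For these indices, pass to a subsequence with $\vartheta^{(j)}_i/\lambda_j\to\ell_i\in[-\infty,\infty]$. Then $\hat\theta_i/\lambda_j\to\ell_i-v_i$. Since $K$ and $\Gamma$ are diagonal, (7) gives
$$\dot w=-K_{nn}w+\Phi^0(a)^\top v \tag{16}$$
and, on the open set where $v_i\ne\ell_i$,
$$\Gamma_{ii}^{-1}\dot v_i=-\Phi^0_i(a)w-k_\theta(Av)_i+k_\theta\operatorname{sgn}(\ell_i-v_i). \tag{17}$$
As $|\vartheta^{(j)}_*|\ge\nu$, we have $\ell_*=\pm\infty$. Equation (17) therefore holds everywhere for $i=*$, with a constant sign $\sigma_*=\pm1$.

*Step 2: A polynomial relation.* By the Kronecker form of $S$, the failure of (15) provides unit vectors $q_j$ with
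$$\int_0^1\Big(\int_{t-\Delta}^tq_j^\top\Phi(x)\,d\tau\Big)^2dt<\rho_j\lambda_j^{2d}.$$
The polynomial $(x',y)\mapsto q_j^\top\Phi(x',\lambda_jy)$ has coefficient norm at least $\lambda_j^d$. Normalize its coefficients and take a convergent subsequence. Since $x'\to a$ and $x_n/\lambda_j\to w$, the limit is a nonzero polynomial $\pi$ satisfying
$$\int_{t-\Delta}^t\pi(a(\tau),w(\tau))\,d\tau=0\qquad\text{for }0\le t\le1. \tag{18}$$

*Step 3: Local smoothness.* Every open interval in $(-\infty,1)$ contains an open subinterval on which $w$, $v$, and $A$ are $C^{m+1}$. To see this, shrink the interval three times.

- Arrange that each $v_i$ either equals $\ell_i$ throughout or never equals it.
- Pass to a small neighborhood of a time at which the number of distinct eigenvalues of $\mathcal Y$ is largest. No eigenvalue splits there. Each extreme eigenvalue equals the mean of an isolated cluster of eigenvalues, which is a smooth function of the matrix.
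- Arrange that a single affine piece of $\beta$ applies. This is possible because a finite closed cover of an interval has a member with nonempty interior.

On the remaining interval, $w$, $\mathcal Y$, and the coordinates $v_i\ne\ell_i$ solve an ordinary differential equation. Its right side is smooth in these variables and in the $C^m$ signals $a,Q$. The solution is therefore $C^{m+1}$.

Applying this observation twice, fix an open interval $I\subset(0,1)$ such that the smoothness holds on both $I$ and $I-\Delta$.

*Step 4: The response inherits the cusps.* We claim that no open subinterval $I'\subset I$ has $J_t\dot w=0$ for all $t\in E\cap I'$.

Otherwise, (16) and Lemma 3(i), applied to $G=\Phi^0(x')^\top v(t)$, show that $v_i=0$ on $I'$ for every nonconstant monomial. In particular $\dot v_*=0$, and (17) becomes
$$\Phi_*(a)\,w=k_\theta\big(\sigma_*-(Av)_*\big). \tag{19}$$
The right side is $C^{m+1}$. Lemma 3(i), applied to $G=\Phi_*(x')w(t)$, gives $w=0$ on $I'$. By (16), the coefficient of the constant monomial in $v$ also vanishes. Thus $v=0$, and (19) gives $\sigma_*=0$, a contradiction.

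This proves the claim. In particular, $w$ is nonconstant on $I$.

*Step 5: Excluding the relation.* Differentiating (18) gives
$$\pi(a(t),w(t))=\pi(a(t-\Delta),w(t-\Delta)).$$
For $t\in E\cap I$, the operator $J_t$ annihilates the right side. By Lemma 3(i), $\pi(\cdot,w(t))$ is constant for every $t\in I$. Since $w$ takes infinitely many values, $\pi$ depends only on $y$. It is nonconstant, by (18) and $\pi\ne0$.

Choose an open interval $I'\subset I$ on which $\pi'(w)\neq0$. There,
$$\dot w(t)=\frac{\pi'(w(t-\Delta))}{\pi'(w(t))}\,\dot w(t-\Delta).$$
The quotient is $C^{m+1}$. For $t\in E\cap I'$, equation (16) and $J_{t-\Delta}a=0$ give $J_{t-\Delta}\dot w=0$. Hence $J_t\dot w=0$ on $E\cap I'$, contradicting Step 4. ∎

The conclusion of Lemma 5 persists when $\rho$ is reduced. Take it small enough that Lemmas 3(ii) and 4 also apply, and let $\mathcal G$ be the union of the balls $\|a-a^\circ\|_\infty<\rho$ over all $m$ and all $m$-rough $a^\circ$.

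**Remark 2.** The set $\mathcal G$ is open in the uniform norm. By Lemma 3, it contains an open and dense subset of the $T$-periodic $C^m$ functions for every finite $m\ge1$. Mollifying the rough functions gives the same conclusion for $m=\infty$.

## V. Stability Analysis and Lower Bounds

We first show that the smallness condition (11) sustains itself.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $a\in\mathcal G$, and allow one plant change as in Section IV. There are $c_0\in(0,1]$ and $C_0\ge1$ with the following property. Let $\lambda\le c_0$, $0\le\delta\le c_0\lambda^d$, $\vartheta\in\Theta_\nu$, and $t_1+\Delta\le s<s'<\infty$. If $\|\xi(s)\|\le c_0$ and $\|\epsilon_\vartheta\|\le\delta$ a.e. on $[s-\Delta,s']$, then*
$$\|\xi(t)\|\le C_0\Big(\exp\big(-c\lambda^{2d}(t-s)\big)\|\xi(s)\|+\frac{\delta}{\lambda^d}\Big),\qquad s\le t\le s', \tag{20}$$
$$\|e(t)\|+\|b(t)\|\le C_0\lambda,\qquad s+\lambda^{-1}\le t\le s', \tag{21}$$
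*and the excitation bound (15) holds. The constants do not depend on $s$, $s'$, or $\vartheta$.*

*Proof.* Fix $\rho$ from a ball of $\mathcal G$ that contains $a$, and take $c_0<\rho$. Let $[s,s'']\subset[s,s']$ be the maximal interval starting at $s$ on which $\|\xi\|\le\rho$. Condition (11) holds on it.

Until time $s+\lambda^{-1}$, inequality (8) gives $V(t)\le V(s)+C\delta^2/\lambda$. On later unit subintervals of $[s,s'']$, Lemma 5 and Lemma 2 with $Z=Y_f$ give
$$V(t+1)\le(1-c\lambda^{2d})V(t)+C\delta^2 .$$
Iterate this inequality and use (8) on the last fraction of an interval. Since $\lambda^{2d}(\lambda^{-1}+1)\le2$, we obtain (20) on $[s,s'']$, with $C_0$ independent of $c_0$.

Reduce $c_0$ so that $2C_0c_0<\rho$. Then $\|\xi(s'')\|<\rho$, which forces $s''=s'$. Lemma 5 gives (15). Lemma 4 gives (21), because $\exp(-\mu/\lambda)\le\lambda/\mu$. ∎

We can now identify the ultimate bound for a plant that does not change.

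**Theorem 2.** *Suppose Assumptions 1–4 hold and $a\in\mathcal G$. For all $\lambda>0$ and $0\le\bar\epsilon\le\bar\epsilon_0$,*
$$c\min\Big\{1,\ \lambda+\frac{\bar\epsilon}{\lambda^d}\Big\}\ \le\ B(\lambda,\bar\epsilon)\ \le\ C\min\Big\{1,\ \lambda+\frac{\bar\epsilon}{\lambda^d}\Big\}. \tag{22}$$
*The lower bound remains true if $\epsilon$ is required to be smooth. In particular, $\inf_{\lambda>0}B(\lambda,\bar\epsilon)$ has exact order $\bar\epsilon^{1/(d+1)}$ as $\bar\epsilon\to0$.*

*Proof.* *Upper bound.* Take $\vartheta=\theta$. Since $\xi(t_1)=P(t_1)\int_{t_0+\Delta}^{t_1}Y_f^\top\epsilon_f\,d\tau$, inequality (8) gives
$$\|\xi(t_1+\Delta)\|\le C\sup_{\mathbb X}\|\epsilon\|. \tag{23}$$
Hence there is $c_1\in(0,c_0]$ such that Theorem 1 applies with $s=t_1+\Delta$, $\delta=\bar\epsilon$, and every $s'$, whenever $\lambda\le c_1$ and $\bar\epsilon\le c_1\lambda^d$. As $\hat\theta-\theta=\xi-b$, it gives $B\le C(\lambda+\bar\epsilon/\lambda^d)$. Outside this range, the minimum in (22) is at least $c_1$. The bound $B\le r_e+r_\theta+r_\theta'$, which always holds, completes the upper estimate.

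*Lower bound from the bias.* Take $\epsilon=0$, so that $\mathcal U=\mathcal Y\theta$. Suppose $\limsup\|z\|<\nu$. Eventually the projection is inactive and $\hat\theta_*$ has the sign of $\theta_*$. By (4),
$$\operatorname{sgn}(\theta_*)\,\dot{\hat\theta}_*\le\Gamma_{**}\big(C\|z\|-k_\theta\lambda\big).$$
Since $\hat\theta_*$ is bounded, $\limsup\|z\|\ge c\lambda$. In all cases,
$$B(\lambda,\bar\epsilon)\ge c\min\{1,\lambda\}. \tag{24}$$
This proves the lower estimate when $\lambda>c_1$.

*Lower bound from the approximation error.* Let $\lambda\le c_1$, and set $\delta=\min\{\bar\epsilon,c_2\lambda^d\}$ for a small constant $c_2\le c_1$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\epsilon(x)=M\,x_n^d\,\chi\Big(\frac{x_n}{C_0\lambda}\Big)\mathbf e_n,\qquad M=\frac{\delta}{(2C_0\lambda)^d}. \tag{25}$$
Then $\|\epsilon\|\le\delta\le\bar\epsilon$. Apply Theorem 1 with $\vartheta=\theta$, using (23). For all large $t$,
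$$|x_n(t)|\le C_0\lambda,\qquad \|P\mathcal U-\theta\|\le Cc_2 .$$

Let $\theta'$ be obtained from $\theta$ by adding $M$ to the coefficient of $x_n^d$ in the last row. In the region $|x_n|\le C_0\lambda$, we have $f=Y\theta'$ exactly. Since $M\le c_2$, a small choice of $c_2$ ensures that $\theta'\in\Theta_\nu$ and that $\|P\mathcal U-\theta'\|\le c_0$ for large $t$.

Apply Theorem 1 again to the same solution, with a large $s$, $\vartheta=\theta'$, and zero approximation error. It gives
$$P\mathcal U\to\theta',\qquad \limsup_{t\to\infty}\|\hat\theta(t)-\theta'\|\le C_0\lambda. \tag{26}$$
Thus $M\le B+C_0\lambda\le CB$, where the last step uses (24). Since $M\ge c\min\{1,\bar\epsilon/\lambda^d\}$, this and (24) prove (22). Minimizing over $\lambda$ gives the final assertion. ∎

For a constant plant, freezing the memory at $t_1$ would restore the bound $C(\lambda+\bar\epsilon)$, by the Lyapunov argument of [1, Theorem 4]. The loss in Theorem 2 becomes unavoidable once the controller must respond to plant changes.

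To make this precise, fix $0<\rho_0\le\nu$. Let the drift change from $Y\theta+\epsilon$ to $Y\theta'+\epsilon'$ at an unknown time $t_c\ge t_1+\Delta$, where $\|\theta'-\theta\|\le\rho_0$ and both errors satisfy Assumption 1. For a given controller, let $B_e$ and $B_\theta$ be the suprema of $\limsup\|e\|$ and $\limsup\|\theta'-\hat\theta\|$ over these plants and their solutions. Part (i) below uses the standard indistinguishability argument of bounded-error estimation [14].

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\bar\epsilon>0$.*

*(i) Every deterministic causal controller and estimator that measures $x$, has forward complete solutions, and achieves $B_e<\infty$ satisfies*
$$B_\theta\ge\min\{\rho_0,\ \bar\epsilon/B_e^{\,d}\},\qquad\text{and hence}\qquad \max\{B_e,B_\theta\}\ge\min\{\rho_0,\ \bar\epsilon^{1/(d+1)}\},$$
*where $\bar\epsilon/0=\infty$.*

*(ii) Suppose also that Assumption 4 holds and $a\in\mathcal G$. There is $c_3>0$ such that, for $\rho_0\le c_3$, $\lambda\le c_3$, and $\bar\epsilon\le c_3\lambda^d$, SP-VDF satisfies*
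$$B_e\le C\lambda,\qquad B_\theta\le C(\lambda+\bar\epsilon/\lambda^d).$$
*For such a fixed $\rho_0$, the tuning $\lambda=\bar\epsilon^{1/(d+1)}$ therefore attains the bound in (i) up to a constant factor as $\bar\epsilon\to0$.*

*Proof.* (i) Run the controller on the unchanging plant $f=Y\theta$. For any $r>B_e$, there is $t_c\ge t_1+\Delta$ after which $|x_n|\le r$. Let $M=\min\{\rho_0,\bar\epsilon/r^d\}$. At time $t_c$, add $\pm M$ to the coefficient of $x_n^d$ in the last row, and set
$$\epsilon'(x)=\mp M\operatorname{sat}_r(x_n)^d\,\mathbf e_n,$$
where $\operatorname{sat}_r$ clips its argument to $[-r,r]$. Both changed plants are admissible, and both agree with $Y\theta$ on $|x_n|\le r$. The same state, input, and estimate therefore solve both closed loops. The two final parameter vectors are $2M$ apart, so $B_\theta\ge M$. Let $r\downarrow B_e$.

(ii) By (23) and Theorem 1, $\|P\mathcal U-\theta\|\le C\bar\epsilon/\lambda^d$ at time $t_c$. Now take $\vartheta=\theta'\in\Theta_\nu$. On $[t_c,t_c+\Delta]$, we have $\|\epsilon_f\|\le C(\rho_0+\bar\epsilon)$. For small $c_3$, inequality (8) then gives
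$$\|\xi(t_c+\Delta)\|\le C(\rho_0+\bar\epsilon/\lambda^d)\le c_0 .$$
Theorem 1, with $s=t_c+\Delta$ and $\delta=\bar\epsilon$, gives both bounds. ∎

## VI. Illustrative Example

Consider the Van der Pol model used in [1], with $g=I_2$ and
$$Y(x)\theta=\begin{bmatrix}x_2\\-x_1+x_2-x_1^2x_2\end{bmatrix}.$$
Take the monomial dictionary of degree $d\ge3$ and $r_\theta>2$. Assumption 2 holds with $\Phi_*=x_1$. Choose the initial maneuver and gains as in Remark 1, and afterwards track $(a(t),0)$ with $a\in\mathcal G$.

For the cubic dictionary, Theorem 2 shows that the best worst-case error over all sparsity weights has order $\bar\epsilon^{1/4}$. For the quintic dictionary it has order $\bar\epsilon^{1/6}$, although the model has the same four terms. The exponent is set by a monomial that is absent from the model.

A bound of order $\lambda+\bar\epsilon$ would suggest the tuning $\lambda=\bar\epsilon$. With this tuning and the error (25), $M$ is a positive constant for all small $\bar\epsilon$. By (26), the estimated coefficient of the absent term $x_2^d$ eventually stays above $M/2$, however small $\bar\epsilon$ is.

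### Discussion

These conclusions are consistent with [1, Theorem 4]. When $\lambda$ and $\bar\epsilon/\lambda^d$ are small, (15) shows that the closed-loop regressor remains in no proper subspace. Its eventual excitation level on the full space has exact order $\lambda^{2d}$, since (21) bounds the entry $x_n^d$ by $C\lambda^d$. The excitation constants in [1] therefore cannot be chosen independently of $\lambda$. The eigenvalues of $\mathcal Y$ do not reveal this degeneration, because Lemma 1 bounds them uniformly. The simulation in [1] uses a different reference and additional trigonometric terms, and is not covered by the present theorems.

The penalty is essential in Theorem 3(ii). If $\lambda=0$, $\epsilon=0$, and $z(t_0)=0$, then tracking is exact, and a later change in the coefficient of $x_n^d$ is never detected. For $\lambda>0$ in the range of that theorem, the ultimate bound does not depend on the size of the small change, even in directions that the reference leaves unexcited.

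## VII. Conclusion

For monomial dictionaries and generic periodic references that hold one state at zero, under Assumptions 1–4, the worst-case ultimate error of SP-VDF has exact order $\min\{1,\lambda+\bar\epsilon/\lambda^d\}$. The sparsity penalty acts as a probing signal with amplitude of order $\lambda$. With the best weight, the controller attains the optimal order $\bar\epsilon^{1/(d+1)}$ for plants that may undergo one small change.

The analysis has several limitations. The constants come from compactness and are not explicit, and the proof does not certify a prescribed smooth reference such as a single sinusoid. The lower bounds use the full class of uniformly small approximation errors allowed in [1]. The guaranteed convergence rate is only of order $\lambda^{2d}$, so the limiting behavior may appear only over long horizons. Large plant changes, several held states, and nonpolynomial dictionaries remain open.
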